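\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fq}{\mathbb F_q}
\newcommand{\Fqs}{\mathbb F_q^\times}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\lab}{\operatorname{lab}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Uniformly Stable Affine Orbits of Nonnegative Windows\\
in Every Odd Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

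\maketitle

\begin{abstract}
For an odd prime power \(q=p^h\), a unit window on \(\Fqs\) generates
\(q(q-1)\) rank-one measurements of a matrix under the affine group of
\(\Fq\).  The least singular value of this measurement map is at most one.
Li's nonnegative two-level windows reach the order \(1/p\), so they
degenerate as the characteristic grows.  We prove that nonnegative windows
reach the optimal order in every odd characteristic.  There is an absolute
constant \(c>0\) such that, for every odd \(q\), prime fields included, some
nonnegative window with at most four values has least singular value at
least \(c\).

The window comes from a two-level window by replacing some unit entries with
\(0\) or \(2\).  If at most \(\rho q\) entries are replaced, the best least
singular value lies between constant multiples of \(\rho^2+1/p\) and
\(\rho^{2/3}+1/p\).  In large characteristic, a positive proportion of
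replacements is therefore necessary and sufficient for uniform stability in
this family.  The existence proof is probabilistic.  It cuts the paths and
cycles responsible for the factor \(1/p\), and controls the resulting error
by a discrepancy walk and a logarithm-free norm bound for a Gaussian matrix
chaos.  For signed windows we also show that Li's exact constant in
characteristic three, which exceeds \(1/\sqrt2\), is attained for every odd
\(q\geq7\), and that \(2K+1\) values suffice for \(1/\sqrt2-O(1/K)\).
\end{abstract}

\section{Introduction}

In phase retrieval one observes the numbers \(|\ip{x}{\psi_i}|^2\) and wants
to determine \(x\) up to a phase \cite{BCE}.  These numbers are linear in
the matrix \(xx^*\).  The frame \((\psi_i)\) is said to do matrix recovery
if the same linear functionals determine every matrix.  For such a frame,
the worst-case amplification of noise is the reciprocal of a least singular
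value.  This quantity is hardest to keep bounded when the number of
measurements is close to the number of unknowns.

Orbits of the finite affine group lie in that regime.  Throughout,
\(q=p^h\) is an odd prime power, \(\Tr\) is the absolute trace of \(\Fq\),
and \(\psi(x)=\exp(2\pi i\Tr(x)/p)\).  The group \(G_q=\Fq\rtimes\Fqs\)
acts on \(\C^{\Fqs}\) by
\[
 (\pi(k,l)f)(m)=\psi(km)f(lm).
\]
A window \(\phi\) defines the measurement map
\[
 \mathcal M_\phi:\C^{\Fqs\times\Fqs}\to\ell^2(G_q),\qquad
 \mathcal M_\phi(A)(g)=\ip{A\pi(g)\phi}{\pi(g)\phi},
\]
where matrices carry the Frobenius norm.  It takes \(q(q-1)\) measurements
of \((q-1)^2\) unknowns.  For a nonzero real function \(F\) on \(\Fqs\) we
write
\[
 \gamma(F)=\sigma_{\min}\bigl(\mathcal M_{F/\norm F_2}\bigr).
\]

Bartusel, F\"uhr and Oussa \cite{BFO} characterized the windows with
injective measurement map over prime fields.  Li \cite{Li} took up the
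quantitative problem and proved the ceiling \(\gamma(F)\leq1\).  Li's main
family consists of the nonnegative two-level windows, which equal \(1\)
away from one distinguished coordinate.  The best of them has \(\gamma\) of
order \(1/p\).  Over a prime field this is below the ceiling by a factor
comparable to the dimension.

Our aim is to determine whether this loss is forced by nonnegativity or by
a bounded number of levels.  It is forced by neither.

\begin{theorem}[Optimal order for nonnegative windows]
\label{thm:main}
There is an absolute constant \(c>0\) with the following property.  For
every odd prime power \(q\) there is a window \(F\) with \(F(1)>0\) and
\(F(m)\in\{0,1,2\}\) for \(m\neq1\), such that \(\phi=F/\norm F_2\)
satisfies
\[
 \norm{\mathcal M_\phi(A)}_{\ell^2(G_q)}\geq c\norm A_F
 \qquad\text{for all }A\in\C^{\Fqs\times\Fqs}.
\]
\end{theorem}

In view of the ceiling, only the value of \(c\) can be improved.  The next
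theorem shows how much of the two-level window has to be changed.  For
\(0\leq\rho\leq1\), let \(\mathcal W_q(\rho)\) be the set of nonzero
windows with \(F(1)\geq0\) and \(F(m)\in\{0,1,2\}\) for \(m\neq1\), such
that \(F(m)\neq1\) for at most \(\rho q\) of the coordinates \(m\neq1\).
Thus \(\mathcal W_q(0)\) is the two-level family.

\begin{theorem}[The number of modified coordinates]
\label{thm:density}
There are absolute constants \(c,C>0\) such that, for every odd prime power
\(q=p^h\) and every \(0\leq\rho\leq1\),
\[
 c\left(\rho^2+\frac1p\right)
 \leq\sup_{F\in\mathcal W_q(\rho)}\gamma(F)
 \leq C\left(\rho^{2/3}+\frac1p\right).
\]
\end{theorem}

Along a sequence of fields with \(p\to\infty\), the classes
\(\mathcal W_q(\rho_q)\) therefore contain uniformly stable windows exactly
when \(\liminf\rho_q>0\).

If negative values are allowed, we obtain a numerical constant.  For
\(q=3^h\), \(h\geq2\), Li found a signed three-level window with
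\(\gamma>1/\sqrt2\).  Its constant is available in every odd
characteristic, and boundedly many levels come arbitrarily close to
\(1/\sqrt2\).

\begin{theorem}[Signed windows]
\label{thm:signed}
Let \(q=p^h\geq7\) be odd.
\begin{enumerate}
\item[(a)] The window \(F(m)=2\cos(2\pi\Tr(m)/p+\pi/8)\) satisfies
\[
 \gamma(F)=\frac{q(\sqrt2-1)}{q(2-\sqrt2)-1}>\frac1{\sqrt2}.
\]
\item[(b)] For every integer \(K\geq1\), some window with values in
\(\{-K,\ldots,K\}\) has \(\gamma\geq1/\sqrt2-C/K\), where \(C\) is an
absolute constant.
\end{enumerate}
\end{theorem}

The idea behind Theorem~\ref{thm:main} is as follows.  The factor \(1/p\)
is the least singular value of the incidence matrix of a union of paths and
cycles of length about \(p\).  The entries of the window act as weights on
this matrix.  Replacing three consecutive weights \((1,1,1)\) by either
\((0,1,2)\) or \((2,1,0)\) cuts the path, and cuts at bounded distances
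open a spectral gap.  The replacements also create a dense error matrix.
Since the two patterns average to \((1,1,1)\), each cut leaves us a free
sign with which to make that error small.  Standard estimates for
independent signs lose logarithmic factors.  Theorem~\ref{thm:rounding}
produces signs with no such loss, although the error is a matrix-valued
quadratic function of them.

\section{Related work and scope}

The two-block description of \(\mathcal M_\phi\) originates in \cite{BFO}.
Qualitative recovery over all finite fields is due to Cheng; see
\cite[Section~2]{Li}.  We use three results of Li: the quantitative block
formula \cite[Proposition~6.1]{Li}, the ceiling \(\gamma\leq1\) for real
windows \cite[Theorem~6.22]{Li}, and the two-level estimate
\begin{equation}
 \gamma\bigl(\one+\sqrt{q-1}\,\delta_1\bigr)\geq\frac1{2p}
 \qquad(q=p^h\text{ odd})
 \label{eq:li}
\end{equation}
from \cite[Theorem~6.3]{Li}.  Here \(\one\) is the constant function and
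\(\delta_x\) is the indicator of \(x\).  The path--cycle structure that we
modify was found in \cite[Lemma~6.2]{Li}.  We know of no bound in the
literature better than order \(1/p\) for real windows over prime fields.

Theorem~\ref{thm:signed}(a) is a short extension of
\cite[Theorem~6.6]{Li}.  The proof there already writes the window as a sum
of two additive characters and computes the second block.  We observe that
this computation works for every odd \(p\), and we treat the first block
with Gauss sums.  Uniformly stable orbits of a different group, the
finite-field Weyl--Heisenberg group, were constructed by Zhu and Wang
\cite{ZW}.

Our choice of signs builds on discrepancy theory.  The linear part of
Theorem~\ref{thm:rounding} is a form of Spencer's theorem \cite{Spencer}.
The walk in its proof follows Lovett and Meka \cite{LM}, with the
sub-isotropic covariances of Bansal and Garg \cite{BG} and a potential
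taken from Bansal \cite{Bansal}.  Completing a martingale increment to a
Gaussian vector is a device usually credited to Maurey.  The recently
proved matrix Spencer theorem \cite{AS,Kathuria} concerns matrices that are
linear in the signs, and we do not use it.

The quadratic part needs a norm bound for the entrywise product of two
patterned Gaussian matrices.  Limiting spectral distributions of such
products were studied by Bose and Mukherjee \cite{BM}.  The general matrix
chaos inequalities of \cite{BLNH} give the bound we need only up to
logarithms, because their parameters \(\sigma\) and \(v\) are both of order
\(\sqrt q\) here.  We count moments directly, using the dipole moves and
face counts of colored tensor models \cite{Gurau}.

The windows in Theorems~\ref{thm:main} and~\ref{thm:signed}(b) are obtained
probabilistically, and we do not compute the constants.  The letters \(c\)
and \(C\) denote positive absolute constants that may change from line to
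line.  An unmarked norm is the Euclidean norm of a vector or the operator
norm of a matrix.

\section{The Block Criterion in Bilinear Form}

Put \(\mathcal T=\Fq\setminus\{0,-1\}\).  For functions \(u,v\) on \(\Fqs\)
and a multiplicative character \(\chi\), define
\[
 \widehat u(\chi)=\sum_{m\in\Fqs}u(m)\chi(m),\qquad
 B(u,v)(m,t)=u(mt)\,v(m(t+1))\quad(m\in\Fqs,\ t\in\mathcal T).
\]
The map \((m,t)\mapsto(mt,m(t+1))\) is a bijection onto the ordered pairs
of distinct elements of \(\Fqs\).  Thus \(B(u,v)\) is a rearrangement of
the off-diagonal entries of \(uv^{\mathsf T}\).

\begin{proposition}[Block formula, {\cite[Proposition~6.1]{Li}}]
\label{prop:block}
For every nonzero real \(F\),
\[
 \gamma(F)=\frac{\sqrt q}{\norm F^2}
 \min\Bigl\{\min_\chi\bigl|\widehat{F^2}(\chi)\bigr|,\
 \sigma_{\min}\bigl(B(F,F)\bigr)\Bigr\}.
\]
\end{proposition}

\begin{proof}
We have \(\mathcal M_F(A)(k,l)=\sum_{x,y}A(x,y)\psi(k(y-x))F(lx)F(ly)\).
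Write the pairs with \(y-x=n\neq0\) as \((nt,n(t+1))\).  Plancherel's
identity in \(k\) gives
\[
 \frac1q\norm{\mathcal M_F(A)}^2
 =\sum_l\Bigl|\sum_xA(x,x)F(lx)^2\Bigr|^2
 +\sum_{n\neq0}\sum_l\Bigl|\sum_tB(F,F)(ln,t)\,A(nt,n(t+1))\Bigr|^2.
\]
The first sum and the sums for the different \(n\) involve disjoint sets of
entries of \(A\).  The first comes from a multiplicative convolution with
singular values \(|\widehat{F^2}(\chi)|\).  Each of the others comes from a
row permutation of \(B(F,F)\).
\end{proof}

\begin{lemma}[Elementary bounds]
\label{lem:elementary}
For all \(u,v\),
\[
 \norm{B(u,v)}=\norm{B(v,u)},\qquad
 \norm{B(u,\one)}\leq\max_\chi|\widehat u(\chi)|.
\]
\end{lemma}

\begin{proof}
The first claim follows from \(B(u,v)(m,t)=B(v,u)(-m,-1-t)\).  For the
second, \(B(u,\one)\) is a submatrix of \((u(mt))_{m,t\in\Fqs}\), whose
singular values are the numbers \(|\widehat u(\chi)|\).
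\end{proof}

We write \(J=B(\one,\one)\) for the all-ones matrix and
\[
 D(u)=B(\delta_1,u)+B(u,\delta_1).
\]
For \(z\in\R^{\mathcal T}\) and \(j\in\Fqs\),
\begin{equation}
 (D(u)z)(1/j)=u(1+1/j)\,z(j)+u(1-1/j)\,z(j-1),
 \label{eq:D}
\end{equation}
where a term is omitted if the argument of \(z\) is \(0\) or \(-1\).  In
particular \(D(\one)\) is Li's path--cycle incidence matrix.  Since
\(B(\delta_1,\delta_1)=0\), a window \(F=\one+\xi+s\delta_1\) has
\begin{equation}
 B(F,F)=J+sD(\one+\xi)+B(\xi,\one)+B(\one,\xi)+B(\xi,\xi).
 \label{eq:expand}
\end{equation}
The next two sections control the last three terms.

\section{The Second Block of a Gaussian Pair}

Consider the set
\[
 \Omega=\{(m,t,x,y):m\in\Fqs,\ t\in\mathcal T,\ x=mt,\ y=m(t+1)\}.
\]
Each coordinate takes at most \(q\) values, and any two coordinates
determine the point.  This is all that the following count uses.

A \emph{colored graph} is a bipartite multigraph whose edges have the
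colors \(m,t,x,y\), with exactly one edge of each color at every vertex.  A
\emph{face} is a connected component of the subgraph formed by two of the
colors.  Every face is a cycle, possibly of length two.  A \emph{labeling}
assigns a point of \(\Omega\) to each vertex, so that the two ends of every
edge agree in the coordinate named by its color.  Let \(\lab(\mathsf G)\)
be the number of labelings.

\begin{lemma}[Counting labelings]
\label{lem:labelings}
If a colored graph \(\mathsf G\) has \(2k\) vertices, \(\kappa\) components
and \(f\) faces, then
\[
 \log_q\lab(\mathsf G)\leq\frac89(k+\kappa)+\frac f{27}.
\]
\end{lemma}

\begin{proof}
We use induction on \(k\).  Both sides are additive over components, so let
\(\mathsf G\) be connected.  If \(k=1\), then \(f=6\), the right side is
\(2\), and \(\lab(\mathsf G)=|\Omega|\leq q^2\).  Let \(k\geq2\).

Suppose first that two vertices \(u,\bar u\) are joined by exactly
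\(r\in\{2,3\}\) edges.  They have the same label in every labeling.  Delete
them and, for each of the other \(4-r\) colors, join their two neighbors of
that color by a new edge.  This gives a colored graph \(\mathsf G'\) with
parameters \(k-1,\kappa',f'\).  Every component contains a new edge, so
\(\kappa'\leq4-r\).  A labeling of \(\mathsf G\) restricts to a labeling of
\(\mathsf G'\), which determines \(4-r\) coordinates of the deleted label.
Hence
\[
 \lab(\mathsf G)\leq q^{r-2}\lab(\mathsf G').
\]
The \(\binom r2\) faces formed by two of the parallel edges disappear.  A
face containing exactly one of them is only shortened.  If \(r=3\), this
gives \(f'=f-3\), and the induction hypothesis yields
\[
 \log_q\lab(\mathsf G)\leq1+\frac89k+\frac{f-3}{27}
 =\frac89(k+1)+\frac f{27}.
\]
If \(r=2\), there is one further pair of colors.  Its one or two faces
through \(u,\bar u\) are replaced by at most two faces.  Thus \(f'\leq f\)
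and \(k-1+\kappa'\leq k+1\), and the claim follows again.

It remains to treat a connected graph with no multiple edges.  We reveal
its vertices in rounds.  A round begins by revealing one vertex, which
after the first round is chosen adjacent to a revealed vertex.  We then
keep revealing vertices with at least two revealed neighbors until there
are none.  The labels of these further vertices are forced.  The label of
the initial vertex has at most \(q^2\) choices in the first round and at
most \(q\) choices in later rounds.  If there are \(R\) rounds, then
\(\lab(\mathsf G)\leq q^{R+1}\).

Call a round short if it reveals \(a\leq5\) vertices.  Each of them had at
most one revealed neighbor before the round.  Since the graph is bipartite
and simple, they span at most \(\lfloor a^2/4\rfloor\) edges.  So at least
\[
 3a-2\lfloor a^2/4\rfloor\geq3
\]
edges lead from them to vertices still hidden at the end of the round.  At
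that time a hidden vertex has at most one revealed neighbor.  Therefore at
least three distinct vertices acquire their first revealed neighbor during
a short round.  The number \(R_0\) of short rounds thus satisfies
\(3R_0\leq2k\).  Counting revealed vertices gives \(R_0+6(R-R_0)\leq2k\).
Consequently
\[
 R\leq\frac k3+\frac56R_0\leq\frac89k.
\]
As \(f\geq6\), we conclude that \(R+1\leq\frac89(k+1)+f/27\).
\end{proof}

\begin{proposition}[A norm bound without logarithms]
\label{prop:gaussian}
Let \(\zeta,\zeta'\) be independent standard complex Gaussian vectors
indexed by \(\Fqs\).  For every \(S\subset\Fqs\),
\[
 \Ex\norm{B(\one_S\zeta,\zeta')}\leq C\,(q|S|)^{1/4}.
\]
\end{proposition}

\begin{proof}
Write \(B=B(\one_S\zeta,\zeta')\), put \(k=\lceil\log q\rceil\), and expand
\[
 \tr(BB^*)^k=\sum_{m_1,\ldots,m_k}\ \sum_{t_1,\ldots,t_k}\
 \prod_{i=1}^kB(m_i,t_i)\overline{B(m_{i+1},t_i)},
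\]
with indices modulo \(k\).  For permutations \(\mu,\nu\) of
\(\{1,\ldots,k\}\), let \(\mathsf G_{\mu,\nu}\) be the colored graph on
\(1,\ldots,k,\bar1,\ldots,\bar k\) in which \(i\) is joined to
\(\overline{i-1}\), \(\bar i\), \(\overline{\mu(i)}\),
\(\overline{\nu(i)}\) by edges of colors \(m,t,x,y\), respectively.  Wick's
formula gives
\[
 \Ex\tr(BB^*)^k=\sum_{\mu,\nu}\lab_S(\mathsf G_{\mu,\nu}),
\]
where \(\lab_S\) counts the labelings whose \(x\)-coordinates all lie in
\(S\).

We bound each term in two ways.  The edges of colors \(m\) and \(t\) form a
Hamiltonian cycle.  Following it shows that a labeling is determined by
\(m_1\) and the values on the \(k\) edges of color \(x\).  Hence
\begin{equation}
 \lab_S(\mathsf G_{\mu,\nu})\leq q|S|^k.
 \label{eq:firstcount}
\end{equation}
Next let \(\omega\) be the cycle \(i\mapsto i+1\), let \(\cyc\) count the
cycles of a permutation, and put
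\[
 e(\mu)=k+1-\cyc(\mu)-\cyc(\omega\mu).
\]
The triangle inequality for the transposition length \(k-\cyc\) shows that
\(e(\mu)\geq0\).  The graph \(\mathsf G_{\mu,\nu}\) has one face of colors
\(m,t\) and at most \(k\) faces of colors \(x,y\).  The other four pairs of
colors give \(\cyc(\mu)\), \(\cyc(\omega\mu)\), \(\cyc(\nu)\) and
\(\cyc(\omega\nu)\) faces.  Thus \(f\leq3(k+1)-e(\mu)-e(\nu)\), and
Lemma~\ref{lem:labelings} gives
\begin{equation}
 \lab_S(\mathsf G_{\mu,\nu})\leq q^{\,k+1-(e(\mu)+e(\nu))/27}.
 \label{eq:secondcount}
\end{equation}
Take the geometric mean of \eqref{eq:firstcount} and
\eqref{eq:secondcount}.  With \(M=\lfloor q^{1/54}\rfloor\), this yields
\[
 \Ex\tr(BB^*)^k\leq q\,(q|S|)^{k/2}\Bigl(\sum_\mu M^{-e(\mu)}\Bigr)^2.
\]

Let \(Z\) be an \(M\times M\) matrix with independent standard complex
Gaussian entries.  Wick's formula gives
\(\Ex\tr(ZZ^*)^k=\sum_\mu M^{\cyc(\mu)+\cyc(\omega\mu)}\).  We also have
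the standard bound \((\Ex\norm Z^{2k})^{1/(2k)}\leq C(\sqrt M+\sqrt k)\),
which follows from \cite[Theorem~4.4.5]{Vershynin}.  Since \(k\leq CM\),
\[
 \sum_\mu M^{-e(\mu)}=M^{-k-1}\Ex\tr(ZZ^*)^k
 \leq M^{-k}\Ex\norm Z^{2k}\leq C^k.
\]
Taking \(2k\)-th roots completes the proof, because \(q^{1/(2k)}\leq2\).
\end{proof}

\section{Signs That Balance a Quadratic Matrix}

\begin{theorem}[Rounding with control of the second block]
\label{thm:rounding}
There is an absolute constant \(C_0\geq1\) with the following property.
Let \(e_1,\ldots,e_N\in\R^{\Fqs}\) have disjoint supports, each being of
the form \(\delta_x\) or \(\delta_x-\delta_y\) with \(x\neq y\).  Let
\(a\in[-1,1]^N\), and let \(\mathcal V\) be a set of at most \(2q\)
functions \(f:\Fqs\to\C\) with \(|f|\leq1\).  Then there is
\(\varepsilon\in\{\pm1\}^N\) such that
\(\xi=\sum_i(\varepsilon_i-a_i)e_i\) satisfies
\[
 \Bigl|\sum_m\xi(m)f(m)\Bigr|\leq C_0\sqrt q\quad(f\in\mathcal V),
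 \qquad
 \norm{B(\xi,\xi)}\leq C_0\sqrt q.
\]
\end{theorem}

The signs will be the endpoint of a martingale in the cube.  Its
covariances come from the following variant of a lemma in \cite{BG}.

\begin{lemma}[Sub-isotropic covariances]
\label{lem:covariance}
Let \(V\subset\R^n\) be a subspace of dimension at least \(n/2\), with
orthogonal projection \(P_V\).  There is a symmetric matrix \(\Sigma\) such
that
\[
 0\preceq\Sigma\preceq P_V,\qquad
 \tr\Sigma\geq n/4,\qquad
 \Sigma\preceq4\diag\Sigma.
\]
\end{lemma}

\begin{proof}
Let \(\mathcal K\) be the compact convex set defined by the first two
conditions.  Fix \(Y\succeq0\) of trace one.  Delete its zero rows and
columns and rescale its diagonal to ones.  The resulting matrix has trace
at most \(n\), so at most \(n/4\) of its eigenvalues exceed \(4\).  Hence
the form \(Y-4\diag Y\) is nonpositive on a subspace of codimension at most
\(n/4\), and therefore on some \(V'\subset V\) of dimension at least
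\(n/4\).  Then \(P_{V'}\in\mathcal K\) and
\[
 \tr\bigl(Y(P_{V'}-4\diag P_{V'})\bigr)
 =\tr\bigl((Y-4\diag Y)P_{V'}\bigr)\leq0.
\]
By the minimax theorem, a single \(\Sigma\in\mathcal K\) satisfies
\(\tr(Y(\Sigma-4\diag\Sigma))\leq0\) for all such \(Y\).
\end{proof}

We now define the walk.  Take the real and imaginary parts of the vectors
\(\frac12(\sum_me_i(m)f(m))_{i\leq N}\), \(f\in\mathcal V\).  These are at
most \(4q\) vectors in \([-1,1]^N\), which we call \emph{tests}.  The walk
starts at \(X_0=a\).  A coordinate is \emph{alive} while it lies in
\((-1,1)\), and \(n_t\leq q\) is the number of coordinates alive at time
\(t\).  For integers \(r\geq0\) put
\[
 q_r=2^{-r}q,\qquad
 \lambda_r=32\sqrt{(r+1)q_r},\qquad
 T_r=\inf\{t:n_t\leq q_r\}.
\]
Stage \(r\) is the possibly empty time interval \([T_r,T_{r+1})\).  A test
\(v\) becomes \emph{tight} in this stage when
\(|\ip v{X_t-X_{T_r}}|\) first reaches \(\lambda_r\), and it remains tight
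until the stage ends.

While at most \(q_r/4\) tests are tight, let \(V_t\) consist of the vectors
supported on the alive coordinates and orthogonal to the tight tests.  If
more become tight, we say that the stage \emph{fails}, and we drop the
orthogonality conditions for the rest of it.  In either case
\(\dim V_t\geq n_t/2\), since \(n_t>q_r/2\).  Apply
Lemma~\ref{lem:covariance} on the alive coordinates to obtain \(\Sigma_t\),
making one fixed choice for each possible configuration.  Put
\(\Sigma_t=0\) if \(n_t=0\), and set
\[
 dX_t=\Sigma_t^{1/2}\,dW_t,
\]
where \(W\) is a standard Brownian motion in \(\R^N\) with filtration
\((\mathcal F_t)\).  The covariance changes only when a coordinate dies or
a test becomes tight.  So \(X\) is a concatenation of finitely many stopped
Brownian motions, and it stays in \([-1,1]^N\).

\begin{lemma}[Properties of the walk]
\label{lem:walk}
The following statements hold.
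\begin{enumerate}
\item[(a)] For integers \(j\geq0\), \(\Ex n_j\leq6qe^{-j/4}\).  In
particular, \(X\) almost surely reaches a point \(X_\infty\in\{\pm1\}^N\)
in finite time.
\item[(b)] For stopping times \(T\leq T'\leq\infty\) and every
\(v\in\R^N\),
\[
 \Ex\bigl[e^{\ip v{X_{T'}-X_T}}\bigm|\mathcal F_T\bigr]
 \leq\exp\Bigl(32\sum_{i\text{ alive at }T}v_i^2\Bigr).
\]
\item[(c)] With probability at least \(3/4\), every test satisfies
\(|\ip v{X_\infty-a}|\leq C\sqrt q\).
\end{enumerate}
\end{lemma}

\begin{proof}
Put \(\Phi_t=\sum_i(1-X_{t,i}^2)\), so that \(0\leq\Phi_t\leq n_t\).  For
almost every \(t\),
\[
 \frac d{dt}\Ex\Phi_t=-\Ex\tr\Sigma_t
 \leq-\frac14\Ex n_t\leq-\frac14\Ex\Phi_t.
\]
Thus \(\Ex\Phi_t\leq qe^{-t/4}\).  Since \(n_t\) is nonincreasing, for
\(j\geq1\) we get
\(\Ex n_j\leq\int_{j-1}^j\Ex n_t\,dt\leq4\Ex\Phi_{j-1}\).  This proves (a).

For (b), condition on \(\mathcal F_T\).  Let \(I\) be the set of
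coordinates alive at \(T\) with \(|v_i|\leq1/16\), and put
\(\varphi(x)=\sum_{i\in I}(v_ix_i-8v_i^2x_i^2)\).  On the cube,
\(|\partial_i\varphi|\leq2|v_i|\).  By It\^o's formula, the drift of
\(e^{\varphi(X_t)}\) is \(e^{\varphi(X_t)}\) times
\[
 \frac12\nabla\varphi^{\mathsf T}\Sigma_t\nabla\varphi
 -8\sum_{i\in I}v_i^2(\Sigma_t)_{ii}.
\]
This is nonpositive because \(\Sigma_t\preceq4\diag\Sigma_t\).  So
\(e^{\varphi(X_t)}\) is a bounded supermartingale after time \(T\).  An
alive coordinate outside \(I\) contributes at most \(2|v_i|\leq32v_i^2\) to
\(\ip v{X_{T'}-X_T}\).  Hence
\[
 \ip v{X_{T'}-X_T}\leq\varphi(X_{T'})-\varphi(X_T)
 +32\sum_{i\text{ alive at }T}v_i^2,
\]
and optional stopping proves (b).

For (c), apply (b) to multiples of a test.  Take \(T=T_r\), and let \(T'\)
be the earlier of \(T_{r+1}\) and the time at which the test becomes tight.
Chernoff's bound shows that it becomes tight in stage \(r\) with
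probability at most
\[
 2\exp\bigl(-\lambda_r^2/(128q_r)\bigr)=2e^{-8(r+1)}.
\]
By Markov's inequality, stage \(r\) fails with probability at most
\(32\cdot2^re^{-8(r+1)}\).  These numbers sum to less than \(1/4\).  If no
stage fails, each test changes by at most
\(\sum_r\lambda_r\leq C\sqrt q\).
\end{proof}

We also need Talagrand's comparison theorem \cite{Talagrand}; see
\cite[Section~8.6]{Vershynin}.  It states that if a random vector
\(Y\in\R^N\) satisfies \(\Ex e^{\ip vY}\leq e^{32\norm v^2}\) for all
\(v\), and \(g\) is a standard Gaussian vector, then
\begin{equation}
 \Ex\,\mathcal N(Y)\leq C\,\Ex\,\mathcal N(g)
 \qquad\text{for every seminorm }\mathcal N\text{ on }\R^N.
 \label{eq:talagrand}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
Define \(Ux=\sum_ix_ie_i\) and \(\beta(x,y)=B(Ux,Uy)\).  We take
\(\varepsilon=X_\infty\).  By Lemma~\ref{lem:walk}(c) and Markov's
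inequality, it suffices to prove
\begin{equation}
 \Ex\norm{\beta(X_\infty-a,X_\infty-a)}\leq C\sqrt q.
 \label{eq:goal}
\end{equation}

We begin with Gaussian inputs.  Let \(g,g'\) be independent standard
Gaussian vectors in \(\R^N\), independent of the walk, and let \(\Pi\) be a
coordinate projection of rank \(n\).  The covariance of \(U\Pi g\) is at
most \(2\diag(\one_S)\) for a set \(S\) with \(|S|\leq2n\).  The covariance
of \(Ug'\) is at most \(2I\).  By Jensen's inequality, adding an
independent centered vector to either argument of \(B\) cannot decrease the
expected norm.  We may therefore complete the two arguments to
\(2\one_S\zeta\) and \(2\zeta'\).  Proposition~\ref{prop:gaussian} gives
\begin{equation}
 \Ex\norm{\beta(\Pi g,\Pi g')}\leq\Ex\norm{\beta(\Pi g,g')}
 \leq C(nq)^{1/4}.
 \label{eq:decoupled}
\end{equation}
Let \(R\mapsto\beta[R]\) be the linear map with
\(\beta[xy^{\mathsf T}]=\beta(x,y)\).  The matrix \(\beta[R]\) rearranges
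the off-diagonal entries of \(URU^{\mathsf T}\), so
\begin{equation}
 \norm{\beta[R]}\leq\norm{URU^{\mathsf T}}_F\leq2\sqrt n
 \qquad(0\preceq R\preceq\Pi).
 \label{eq:mean}
\end{equation}
Put \(g_\pm=(g\pm g')/\sqrt2\).  These are again independent standard
Gaussian vectors, and
\[
 \beta(\Pi g,\Pi g)-\beta(\Pi g',\Pi g')
 =\beta(\Pi g_+,\Pi g_-)+\beta(\Pi g_-,\Pi g_+).
\]
The mean of \(\beta(\Pi g',\Pi g')\) is \(\beta[\Pi]\).  Jensen's
inequality in \(g'\), with \eqref{eq:decoupled} and \eqref{eq:mean}, gives
\begin{equation}
 \Ex\norm{\beta(\Pi g,\Pi g)}\leq C(nq)^{1/4}.
 \label{eq:coupled}
\end{equation}

For integers \(j\geq0\) put \(\Delta_j=X_{j+1}-X_j\) and
\(Y_j=X_\infty-X_{j+1}\).  Group each pair of increments under its earlier
index.  With Lemma~\ref{lem:elementary}, this gives
\begin{equation}
 \norm{\beta(X_\infty-a,X_\infty-a)}
 \leq\sum_{j\geq0}\bigl(\norm{\beta(\Delta_j,\Delta_j)}
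 +2\norm{\beta(\Delta_j,Y_j)}\bigr).
 \label{eq:split}
\end{equation}
Let \(\Pi_j\) be the projection onto the coordinates alive at time \(j\).
Then \(\Sigma_t\preceq\Pi_j\) for \(t\geq j\).  Using a further independent
Brownian motion \(W'\), define
\[
 \Delta_j'=\int_j^{j+1}(\Pi_j-\Sigma_t)^{1/2}\,dW_t',\qquad
 G_j=\Delta_j+\Delta_j'.
\]
By L\'evy's characterization, the law of \(G_j\) given \(\mathcal F_j\) is
that of \(\Pi_jg\).  Given the whole path of \(W\), the vector
\(\Delta_j'\) is centered and has covariance
\(R_j=\int_j^{j+1}(\Pi_j-\Sigma_t)\,dt\), where
\(0\preceq R_j\preceq\Pi_j\).  Hence
\[
 \Ex[G_j\mid W]=\Delta_j,\qquad
 \Ex[\beta(G_j,G_j)\mid W]=\beta(\Delta_j,\Delta_j)+\beta[R_j].
\]
Jensen's inequality, \eqref{eq:mean} and \eqref{eq:coupled} now give
\[
 \Ex\norm{\beta(\Delta_j,\Delta_j)}\leq C\,\Ex(n_jq)^{1/4}.
\]

For the cross term, condition on \(\mathcal F_{j+1}\).  Then \(\Delta_j\)
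is fixed, and Lemma~\ref{lem:walk}(b) allows us to apply
\eqref{eq:talagrand} to \(Y_j\).  After that we replace \(\Delta_j\) by
\(G_j\), using Jensen's inequality, and apply \eqref{eq:decoupled}
conditionally on \(\mathcal F_j\):
\[
 \Ex\norm{\beta(\Delta_j,Y_j)}
 \leq C\,\Ex\norm{\beta(\Delta_j,g')}
 \leq C\,\Ex\norm{\beta(G_j,g')}
 \leq C\,\Ex(n_jq)^{1/4}.
\]
By Lemma~\ref{lem:walk}(a), \(\Ex(n_jq)^{1/4}\leq C\sqrt q\,e^{-j/16}\).
Summing in \eqref{eq:split} proves \eqref{eq:goal}.
\end{proof}

\section{A Four-Level Generator}

An \emph{interval} in \(\Fq\) is a set \(\{j,j+1,\ldots,j+\ell-1\}\) with
\(1\leq\ell\leq p\).  Fix an integer \(L\geq3\), and assume for the
construction that \(p\geq3L\).

Let \(P\) be the union of \(\{1,\ldots,(p-1)/2\}\) and one coset from each
pair of opposite nonzero cosets of \(\mathbb F_p\) in \(\Fq\).  Then
\(\Fqs=P\sqcup(-P)\).  Partition \(P\setminus\{1\}\) into intervals with
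lengths in \([L,2L)\).  This is possible because each chosen coset, and
also \(\{2,\ldots,(p-1)/2\}\), has at least \(L\) elements.  Let
\(j_1,\ldots,j_N\) be the initial points of these intervals, so that
\(N\leq q/(2L)\).  For \(\varepsilon\in\{\pm1\}^N\), define
\begin{equation}
 \xi=\sum_{i=1}^N\varepsilon_i
 \bigl(\delta_{1-1/j_i}-\delta_{1-1/(j_i+2)}\bigr).
 \label{eq:xi}
\end{equation}
The \(2N\) points in this formula are distinct and differ from \(0\) and
\(1\).

\begin{lemma}[Every choice of signs opens a gap]
\label{lem:gap}
For every \(\varepsilon\in\{\pm1\}^N\) and every \(s>0\),
\[
 \sigma_{\min}\bigl(J+sD(\one+\xi)\bigr)\geq\frac s{63L}.
\]
\end{lemma}

\begin{proof}
Put \(u=\one+\xi\).  Then \(u(1+1/j)=1\) for all \(j\in P\), because
\(-j\notin P\).  Define \(b_j=u(1-1/j)\) for \(j\in P\setminus\{1\}\), and
\(b_1=0\).  On each interval of the partition, the sequence \(b\) is
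\[
 (0,1,2,1,\ldots,1)\qquad\text{or}\qquad(2,1,0,1,\ldots,1).
\]
Define an operator \(H\) on \(\R^P\) by
\[
 (Hy)(j)=y(j)+b_jy(j-1),
\]
the second term being absent for \(j=1\).

We first bound \(H^{-1}\).  The operator \((H-I)^n\) is a weighted shift,
whose weights are products of \(n\) consecutive values of \(b\).  A run of
nonzero values has length at most \(2L\) and contains the value \(2\) at
most twice.  Thus \(\norm{(H-I)^n}\leq4\) for all \(n\), and
\((H-I)^{2L+1}=0\).  The Neumann series gives
\begin{equation}
 \norm{H^{-1}}\leq1+8L\leq9L.
 \label{eq:Hinverse}
\end{equation}

To handle \(J\), we compute \(v=H^{-1}\one\).  It satisfies \(v(1)=1\) and
\(v(j)=1-b_jv(j-1)\).  Let \(x\) be the value of \(v\) just before an
interval of the partition.  For the two patterns, the first three values
on that interval are
\[
 (1,0,1)\qquad\text{and}\qquad(1-2x,\,2x,\,1).
\]
Both triples have sum \(2\), and the remaining values alternate
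\(0,1,0,\ldots\).  Every interval therefore ends with the value \(0\) or
\(1\).  So \(x\in\{0,1\}\) and \(|v|\leq2\).  The sum of \(v\) over an
interval of length \(3+r\) is \(2+\lfloor r/2\rfloor\geq(3+r)/2\).  Since
\(|P|=(q-1)/2\),
\begin{equation}
 \sum_{j\in P}v(j)\geq\frac{q+1}4.
 \label{eq:vsum}
\end{equation}

Now let \(z\in\R^{\mathcal T}\), and put \(y(j)=z(j)\) and
\(y'(j)=z(-1-j)\) for \(j\in P\).  The sets \(P\) and \(-1-P\) cover
\(\mathcal T\) and meet only in \(j_0=(p-1)/2\).  Hence
\(\norm z\leq\norm{(y,y')}\), and the coordinate sum of \(z\) is
\[
 \Lambda(y,y'):=\sum_{j\in P}y(j)+\sum_{j\in P}y'(j)-y(j_0).
\]
As a functional on \(\R^P\oplus\R^P\), \(\Lambda\) has norm at most
\(\sqrt q\).  By \eqref{eq:vsum} and \(q\geq9\),
\[
 \Lambda(v,v)\geq\frac{q-3}2\geq\frac q3,\qquad
 \norm{(v,v)}\leq2\sqrt q.
\]

By \eqref{eq:D}, the entries of \(D(u)z\) in the rows \(1/j\) and \(-1/j\),
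for \(j\in P\), are \((Hy)(j)\) and \((Hy')(j)\).  Put
\[
 \theta=\Lambda(y,y')/s,\qquad (w,w')=(y,y')+\theta(v,v).
\]
Up to the order of its coordinates, \((J+sD(u))z\) equals \(s(Hw,Hw')\).
Moreover, \(\Lambda(w,w')=\theta\,(s+\Lambda(v,v))\), so that
\(|\theta|\leq3\norm{(w,w')}/\sqrt q\).  With \eqref{eq:Hinverse}, we obtain
\[
 \norm z\leq\norm{(w,w')}+|\theta|\norm{(v,v)}
 \leq7\norm{(w,w')}
 \leq\frac{63L}s\norm{(J+sD(u))z}.\qedhere
\]
\end{proof}

\begin{proposition}[A stable four-level window]
\label{prop:fourlevel}
If \(L\geq3\) and \(p\geq3L\), there is \(F\in\mathcal W_q(1/L)\) with
\(F(1)>0\) and \(\gamma(F)\geq c/L^2\).
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:rounding} to the vectors in \eqref{eq:xi}, with
\(a=0\) and with \(\mathcal V\) the set of all multiplicative characters.
By Lemma~\ref{lem:elementary}, the resulting \(\xi\) satisfies
\[
 \norm{B(\xi,\one)+B(\one,\xi)+B(\xi,\xi)}\leq3C_0\sqrt q.
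\]
Put \(s=378\,C_0L\sqrt q\) and \(F=\one+\xi+s\delta_1\).  This window
belongs to \(\mathcal W_q(1/L)\), since \(2N\leq q/L\).  By
\eqref{eq:expand} and Lemma~\ref{lem:gap},
\[
 \sigma_{\min}\bigl(B(F,F)\bigr)\geq\frac s{63L}-3C_0\sqrt q
 =\frac s{126L}.
\]
The coordinate \(1\) dominates both the character sums and the norm:
\[
 \bigl|\widehat{F^2}(\chi)\bigr|\geq(1+s)^2-4q\geq s,\qquad
 \norm F^2\leq(1+s)^2+4q\leq2s^2.
\]
Proposition~\ref{prop:block} gives
\(\gamma(F)\geq\sqrt q/(252Ls)=c/L^2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For \(p\geq11\), use Proposition~\ref{prop:fourlevel} with \(L=3\).  For
\(p\leq7\), the two-level window in \eqref{eq:li} has \(\gamma\geq1/14\).
\end{proof}

\section{Sparse Modifications of the Two-Level Generator}

If few coordinates are modified, long pieces of the paths and cycles remain
uncut.  They carry many orthogonal approximate null vectors, and the dense
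error terms are too small to lift all of them.

\begin{proposition}[An obstruction for sparse modifications]
\label{prop:obstruction}
Every \(F\in\mathcal W_q(\rho)\) satisfies
\(\gamma(F)\leq C(\rho^{2/3}+1/p)\).
\end{proposition}

\begin{proof}
Put \(\eta=\max\{\rho^{2/3},1/p\}\).  Since \(\gamma\leq1\), we may assume
\(\eta\leq1/100\).  Choose an even integer \(L\) with
\(1/(20\eta)\leq L\leq1/(10\eta)\).  Then \(6\leq L\leq p/10\) and
\(\rho L\leq1/10\).

Write \(F=\one+\xi+s\delta_1\), where \(\xi(1)=0\), \(|\xi|\leq1\), and
\(\xi\) has at most \(\rho q\) nonzero entries.  Let \(E=D(\one)\), and let
\(C_\xi\) be the matrix \((\xi(m/m'))_{m,m'\in\Fqs}\).  Then
\(B(\xi,\one)+B(\one,\xi)=C_\xi E\), so \eqref{eq:expand} becomes
\begin{equation}
 B(F,F)=J+sE+sD(\xi)+C_\xi E+B(\xi,\xi).
 \label{eq:sparseexpand}
\end{equation}
Also \(\norm{C_\xi}_F\leq\sqrt\rho\,q\) and
\(\norm{B(\xi,\xi)}_F\leq\rho q\).

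Each coset of \(\mathbb F_p\) contains at least
\(\lfloor(p-2)/L\rfloor\geq p/(2L)\) disjoint intervals of length \(L\)
inside \(\mathcal T\).  Column \(t\) of \(D(\xi)\) vanishes unless
\((t+1)/t\) or \(t/(t+1)\) lies in the support of \(\xi\).  This excludes
at most \(2\rho q\leq q/(5L)\) columns.  Hence there are \(n\geq q/(4L)\)
disjoint intervals on which all columns of \(D(\xi)\) vanish.

To such an interval, with initial point \(t_0\), attach the vector
\[
 z(t_0+r)=(-1)^r\sqrt{2/L}\,\sin(2\pi r/L)\qquad(0\leq r<L),
\]
extended by zero.  It has norm one and coordinate sum zero.  By
\eqref{eq:D}, \(Ez\) is supported on the rows \(1/(t_0+r)\),
\(1\leq r\leq L\), and its entries have modulus at most
\(\sqrt{2/L}\cdot2\pi/L\).  Different intervals give disjoint sets of rows.
The matrix \(Z\) with these \(n\) orthonormal columns therefore satisfies
\[
 JZ=0,\qquad D(\xi)Z=0,\qquad\norm{EZ}\leq9/L.
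\]
From \eqref{eq:sparseexpand} and \(\rho\leq\eta^{3/2}\),
\[
 \sigma_{\min}\bigl(B(F,F)\bigr)\leq\frac{\norm{B(F,F)Z}_F}{\sqrt n}
 \leq\frac{9|s|}L+\sqrt q\left(18\sqrt{\frac\rho L}+2\rho\sqrt L\right)
 \leq C\eta\,(|s|+\sqrt q).
\]
Finally \(\norm F^2\geq(1+s)^2+q/2\), so
\(\sqrt q\,(|s|+\sqrt q)\leq C\norm F^2\).  Proposition~\ref{prop:block}
gives \(\gamma(F)\leq C\eta\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
The upper bound is Proposition~\ref{prop:obstruction}.  By \eqref{eq:li},
the supremum is always at least \(1/(2p)\).  It remains to bound it below
by \(c\rho^2\) when \(\rho>0\).  Put \(L=\lceil3/\rho\rceil\), so that
\(3\leq L\leq4/\rho\) and \(1/L\leq\rho\).  If \(p\geq3L\), apply
Proposition~\ref{prop:fourlevel}.  Otherwise
\(1/(2p)\geq\rho/24\geq\rho^2/24\).
\end{proof}

\section{Signed Windows in Odd Characteristic}

\begin{proof}[Proof of Theorem~\ref{thm:signed}(a)]
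Put \(\alpha=e^{i\pi/8}\).  Then
\(F(m)=\alpha\psi(m)+\bar\alpha\psi(-m)\), and we use this formula at
\(m=0\) as well.  We have
\[
 F(m)^2=2+\alpha^2\psi(2m)+\bar\alpha^2\psi(-2m),\qquad F(0)^2=2+\sqrt2.
\]
The squared norm on \(\Fqs\) is therefore \(2q-2-\sqrt2\).  Gauss sums of
nontrivial characters have modulus \(\sqrt q\), so for nontrivial \(\chi\),
\begin{equation}
 \bigl|\widehat{F^2}(\chi)\bigr|
 =|\alpha^2+\chi(-1)\bar\alpha^2|\sqrt q=\sqrt{2q}.
 \label{eq:coschar}
\end{equation}
The trivial character gives a value at least as large, as \(F^2\geq0\).

For the second block we follow \cite[Theorem~6.6]{Li}.  Index the columns
by \(\lambda=2t+1\neq\pm1\).  Column \(\lambda\) is
\[
 f_\lambda(m)=\alpha^2\psi(\lambda m)+\bar\alpha^2\psi(-\lambda m)
 +\psi(m)+\psi(-m).
\]
Since \(\alpha^4+\bar\alpha^4=0\), orthogonality of additive characters
gives
\(\sum_{m\in\Fq}f_\lambda(m)f_\mu(m)=2q(1+\one_{\lambda=\mu})\).  The term
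\(m=0\) equals \(F(0)^4=6+4\sqrt2\).  Hence
\[
 B(F,F)^*B(F,F)=2qI+(2q-6-4\sqrt2)\,\one\one^{\mathsf T}.
\]
For \(q\geq7\) the last coefficient is positive, so
\(\sigma_{\min}(B(F,F))=\sqrt{2q}\).  By Proposition~\ref{prop:block},
\[
 \gamma(F)=\frac{\sqrt2\,q}{2q-2-\sqrt2}
 =\frac{q(\sqrt2-1)}{q(2-\sqrt2)-1}>\frac1{\sqrt2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}(b)]
By enlarging \(C\), we may assume that \(K\) exceeds a fixed constant.  Let
\(F\) be the window from part (a).  Since \(p\) is odd, \(|F|<2\).  Put
\(y=KF/2\), and write
\[
 F=F_0+\frac aK,\qquad
 F_0=\frac{2\lfloor y\rfloor+1}K,\qquad a=2\{y\}-1,
\]
where \(\{y\}\) is the fractional part.  Then \(|F_0|\leq2\) and
\(|a|\leq1\).  Apply Theorem~\ref{thm:rounding} to the vectors
\(\delta_m\), with starting point \(a\), and with \(\mathcal V\) consisting
of the functions \(\psi\chi\) and \(F_0\chi/2\) for all \(\chi\).  Set
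\[
 \widetilde F=F_0+\frac\varepsilon K=F+\frac\xi K.
\]
The multiple \(K\widetilde F/2\) takes values in \(\{-K,\ldots,K\}\).

We have \(B(\xi,\psi)(m,t)=\psi(m)B(\xi\psi,\one)(m,t)\), and
\(B(\xi,\bar\psi)\) is the complex conjugate of this matrix.
Lemma~\ref{lem:elementary} gives \(\norm{B(\xi,F)}\leq2C_0\sqrt q\).
Therefore
\begin{equation}
 \bigl\|B(\widetilde F,\widetilde F)-B(F,F)\bigr\|
 \leq\frac{4C_0\sqrt q}K+\frac{C_0\sqrt q}{K^2}.
 \label{eq:roundB}
\end{equation}

For the character block, use
\begin{equation}
 \widetilde F^2-F^2=\frac{2F_0\xi}K+\frac{1-a^2}{K^2}.
 \label{eq:roundsquare}
\end{equation}
Every character sum of the first term has modulus at most
\(4C_0\sqrt q/K\).  In the second term, \(1-a(m)^2=\Psi(\Tr(m)/p)\), where
\(\Psi\) is the composition of \(x\mapsto K\cos(2\pi x+\pi/8)\) with
\(y\mapsto4\{y\}(1-\{y\})\).  This function has period one, is bounded by
one, and has Lipschitz constant at most \(8\pi K\).  By Parseval's identity
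for \(\Psi'\) and the Cauchy--Schwarz inequality, its Fourier coefficients
have absolute sum at most \(CK\).  Expanding \(\Psi\) and using Gauss sums,
we get \(|\widehat{1-a^2}(\chi)|\leq CK\sqrt q\) for nontrivial \(\chi\).

Together with \eqref{eq:coschar} and \eqref{eq:roundB}, this shows that
both block minima of \(\widetilde F\) are at least \(\sqrt{2q}\,(1-C/K)\).
Summing \eqref{eq:roundsquare} over \(m\) gives
\(\|\widetilde F\|^2\leq2q(1+C/K)\).  Proposition~\ref{prop:block} now
yields \(\gamma(\widetilde F)\geq1/\sqrt2-C/K\).
\end{proof}

\section{Concluding perspective}

Over fields of odd order, the best least singular value of a nonnegative
window has order one, uniformly in the characteristic and in the extension
degree.  The factor \(1/p\) for two-level windows comes from long uncut
paths and cycles.  Two further levels are enough to cut them, and within
the family \(\mathcal W_q(\rho)\) these levels must occupy a positive
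proportion of the coordinates when \(p\) is large.

Several questions remain.  We have no closed formula for the signs in
\eqref{eq:xi}.  We do not know whether three nonnegative levels suffice in
every odd characteristic, and the exponents \(2\) and \(2/3\) in
Theorem~\ref{thm:density} do not match.  For signed real windows over large
prime fields, the optimum lies between \(1/\sqrt2\) and \(1\), and its
asymptotic value is open.

\end{document}
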